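# A Sharp Sparse Representer Theorem for Vector-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The representer theorem of Micchelli and Pontil expands the minimizer of a regularization functional, over a Hilbert space of vector-valued functions, with one center for each example. We show that, for every operator-valued kernel and every Hilbert space of outputs, this expansion is exactly the mean of random expansions which have a prescribed bound on their variance and use on average at most $(1+\ln\nu)d$ centers. Here $d$ is an effective dimension formed with operator norms in place of traces, and $\nu$ is the smaller of the number of outputs and a condition number. The factor $1+\ln\nu$ is asymptotically optimal, including its constant. For regularization networks and other smooth losses we prove that the number of centers needed for expected relative error $\varepsilon$ is, in the worst case, of order $(1/\varepsilon+\ln\nu)d$. If one set of centers must serve all data with $n$ outputs, this sum turns into the product $(1+1/\varepsilon)(1+\ln n)d$, again with an asymptotically optimal constant.

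## 1 Introduction

Kernel methods rest on the representer theorem [22]. Its vector-valued form is due to Micchelli and Pontil [17, Theorems 4.1–4.3]. Let $\mathcal H$ be a reproducing kernel Hilbert space (RKHS) of functions with values in a Hilbert space $\mathcal Y$. Consider a functional which depends on $f(x_1),\dots,f(x_m)$ and, in a strictly increasing way, on $\|f\|$. The theorem gives its minimizers the form

$$f_0=\sum_{j=1}^m K_{x_j}c_j,\qquad c_j\in\mathcal Y. \tag{1.1}$$

Later work [3, 4, 12, 23] showed that little can be gained by weakening the hypothesis on the regularizer. In this paper we strengthen the conclusion, by determining how many of the centers $x_j$ are needed.

For scalar functions this number is governed by the effective dimension $\operatorname{tr}G(G+\delta I)^{-1}$, where $G$ is the Gram matrix and $\delta$ sets the accuracy. For vector-valued functions the trace counts every output direction separately, and it is often infinite when $\mathcal Y$ is infinite dimensional. We replace it by the sum $d$ of the *operator norms* of the diagonal blocks of $G(G+\delta I)^{-1}$.

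Our main result provides a random set $J$, independent of the functional, and a random expansion $g$ with centers $x_j$, $j\in J$, such that

$$f_0=\mathbb E\,g,\qquad \mathbb E\|g-f_0\|^2\le\delta\sum_{j=1}^m\|c_j\|^2,\qquad \mathbb E|J|\le(1+\ln\nu)\,d, \tag{1.2}$$

where $\nu\le\min\{\dim\mathcal Y,\,1+\|G\|/\delta\}$. Nothing is assumed about the kernel. The scalar case of (1.2) follows from a known identity for determinantal sampling [11, 14]. To our knowledge the vector-valued case is new, even up to a constant factor when $\mathcal Y$ is infinite dimensional.

Section 2 introduces the quantities in our bounds. In Section 3 we construct the random centers. The main step is a matrix version of the set covering bound of Lovász [16] and Chvátal [10]. In Section 4 we apply the construction to regularization, first with smooth losses and then with general functionals. There we also point out that (1.1) needs a qualification when $\mathcal Y$ is infinite dimensional. Section 5 presents kernels for which the bounds are sharp. In Section 6 we comment on computation and compare our results with earlier ones.

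## 2 Reproducing kernels and effective dimension

Let $\mathcal Y$ be a real Hilbert space with inner product $(\cdot,\cdot)$, and let $\mathcal H$ be a RKHS of functions from a set $\mathcal X$ to $\mathcal Y$, with inner product $\langle\cdot,\cdot\rangle$. Thus there are bounded operators $K_x:\mathcal Y\to\mathcal H$ with $(y,f(x))=\langle K_xy,f\rangle$, and the kernel is $K(x,x')=K_x^*K_{x'}$.

We write $\mathbb N_m=\{1,\dots,m\}$, fix inputs $x_j$, $j\in\mathbb N_m$, and define $S:\mathcal Y^m\to\mathcal H$ by

$$Sc=\sum_{j\in\mathbb N_m}K_{x_j}c_j .$$

Then $S^*f=(f(x_j):j\in\mathbb N_m)$, and the Gram operator $G=S^*S$ has blocks $G_{j\ell}=K(x_j,x_\ell)$. We exclude the trivial case $G=0$. For $J\subseteq\mathbb N_m$ we let

$$\mathcal H_J=\Big\{\sum_{j\in J}K_{x_j}b_j:\ b_j\in\mathcal Y\Big\},$$

with no closure taken. We denote by $n$ the largest rank of the operators $K(x_j,x_j)$. It is at most $\dim\mathcal Y$ and may be infinite.

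**Definition 2.1** *For $\delta>0$, let $\Lambda_j(\delta)$ be the $j$-th diagonal block of $G(G+\delta I)^{-1}$. We set*

$$\lambda_j(\delta)=\|\Lambda_j(\delta)\|,\qquad d(\delta)=\sum_{j\in\mathbb N_m}\lambda_j(\delta),\qquad \nu(\delta)=\min\{n,\ 1+\|G\|/\delta\}.$$

When $\mathcal Y=\mathbb R$, the numbers $\lambda_j(\delta)$ are the ridge leverage scores of [1].

**Proposition 2.1**

(a) *$d(\delta)$ is at most each of $m$, $\operatorname{tr}G(G+\delta I)^{-1}$ and $\delta^{-1}\sum_j\|K(x_j,x_j)\|$.*

(b) *If $k$ is a scalar kernel with Gram matrix $\Gamma$ and $kI-K$ is a kernel, then $d(\delta)\le\operatorname{tr}\Gamma(\Gamma+\delta I)^{-1}$.*

PROOF. The operator $G(G+\delta I)^{-1}$ is bounded above by $I$ and by $G/\delta$, and the norm of a nonnegative operator is at most its trace. This gives (a). For (b) we use $G\le\Gamma\otimes I$ and the fact that $I-\delta(G+\delta I)^{-1}$ increases with $G$. □

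For instance, if $K=kI$ and $\mathcal Y=\mathbb R^n$, the trace in (a) equals $n\,d(\delta)$.

We shall need a function which lies between the norm and the trace. For $s\ge0$ put $\psi_s(\alpha)=\alpha e^{-s/\alpha}$ if $\alpha>0$, and $\psi_s(0)=0$. This function is convex, since $\psi_s''(\alpha)=s^2\alpha^{-3}e^{-s/\alpha}$. For a nonnegative operator $B$ of finite rank we define

$$\varphi(B)=\min_{s\ge0}\{s+\operatorname{tr}\psi_s(B)\}. \tag{2.1}$$

It depends only on the positive eigenvalues $\alpha_a$ of $B$.

**Proposition 2.2** *The function $\varphi$ is continuous on the nonnegative matrices of any fixed order. If $B\ne0$, it has the following properties.*

(a) *$\|B\|\le\varphi(B)\le\min\{\operatorname{tr}B,\ (1+\ln\operatorname{rank}B)\|B\|\}$.*

(b) *The minimum in (2.1) is attained at the unique $s\ge0$ for which $\sum_ae^{-s/\alpha_a}=1$.*

(c) *If $B=\operatorname{diag}(\alpha_a)$ is positive definite, $0\le B'\le B$, and $s$ is as in (b), then*

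$$\varphi(B')\le\varphi(B)-\sum_ae^{-s/\alpha_a}(\alpha_a-B'_{aa}).$$

PROOF. The function $\psi_s(\alpha)$ is jointly continuous, and the minimum may be restricted to $s\le\operatorname{tr}B$. This proves continuity. The lower bound in (a) follows from $s+\alpha e^{-s/\alpha}\ge\alpha$. The upper bounds follow from the choices $s=0$ and $s=\|B\|\ln\operatorname{rank}B$. The expression in (2.1) is strictly convex in $s$, with derivative $1-\sum_ae^{-s/\alpha_a}$, which gives (b).

For (c), write $B'=B^{1/2}CB^{1/2}$ with $0\le C\le I$. Then $B'$ has the same eigenvalues as $C^{1/2}BC^{1/2}$. Let $e_i$ be an orthonormal basis of eigenvectors of the latter matrix, and put $p_{ia}=(C^{1/2}e_i)_a^2$. The $i$-th eigenvalue is $\sum_ap_{ia}\alpha_a$. Moreover $\sum_ap_{ia}\le1$ and $\sum_ip_{ia}=C_{aa}$. Since $\psi_s$ is convex and vanishes at zero,

$$\operatorname{tr}\psi_s(B')\le\sum_{i,a}p_{ia}\psi_s(\alpha_a)=\sum_ae^{-s/\alpha_a}B'_{aa}.$$

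Adding $s$ to both sides proves (c). □

## 3 Minimal norm interpolation at random centers

In this section we use only that $S$ is a bounded operator from $\mathcal Y^m$ into a Hilbert space, whose $m$ components have rank at most $n$. The results therefore remain valid when $\mathcal H$ is given an equivalent inner product, provided that $G$ is computed in that inner product.

**Definition 3.1** *A scheme of precision $t>0$ is a random pair $(J,U)$, taking finitely many values, such that $J\subseteq\mathbb N_m$, $U:\mathcal Y^m\to\mathcal H$ is a bounded linear operator with range in $\mathcal H_J$, and*

$$\mathbb E\,Uc=Sc,\qquad\mathbb E\|Uc-Sc\|^2\le\|c\|^2/t,\qquad c\in\mathcal Y^m. \tag{3.1}$$

*We call $(\emptyset,0)$ the scheme of precision $0$.*

For $t\ge0$ we write $G_t=G(I+tG)^{-1}$. If $t>0$, the operator $F=tG_t$ has diagonal blocks $\Lambda_j(1/t)$. It satisfies $(I-F)G(I-F)+F^2/t=G_t$, that is,

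$$\|S(I-F)c\|^2+\|Fc\|^2/t=(c,G_tc). \tag{3.2}$$

Hence a scheme of precision $t>0$ also satisfies

$$\mathbb E\|UFc-Sc\|^2\le(c,G_tc). \tag{3.3}$$

Our first lemma gives the cost of raising the precision.

**Lemma 3.1** *Let $(J,U)$ be a scheme of precision $t\ge0$ and let $t'>t$. Suppose that $\|(G_s)_{jj}\|\le\pi_j\,\omega(s)$ for $s\in[t,t']$ and $j\in\mathbb N_m$, where $\pi_j\ge0$ and $\omega$ is continuous. Then, for every $\eta>0$, there is a scheme $(J',U')$ of precision $t'$ with*

$$\mathbb P(j\in J')\le\mathbb P(j\in J)+\pi_j\Big(\eta+\int_t^{t'}\omega(s)\,ds\Big),\qquad j\in\mathbb N_m.$$

PROOF. It suffices to obtain the bound $\mathbb P(j\in J)+(t'-t)\sigma_j$, where $\sigma_j=\|(G_t)_{jj}\|$. Indeed, repeating this step along a fine partition of $[t,t']$ produces a Riemann sum for the integral.

Set

$$\gamma=\frac{t'-t}{t'},\qquad F=tG_t,\qquad p_j=\frac{(t'-t)\sigma_j}{1+(t'-t)\sigma_j}.$$

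Let $\xi_j\in\{0,1\}$ have mean $p_j$, independently of each other and of $(J,U)$. Given $c$, define $e\in\mathcal Y^m$ by $e_j=\gamma(\xi_j/p_j-1)c_j$ if $\sigma_j>0$, and $e_j=0$ otherwise. In the latter case $K_{x_j}=0$, because $G\le(1+t\|G\|)G_t$. We put

$$J'=J\cup\{j:\xi_j=1\},\qquad U'c=S(\gamma c+e)+U\big((1-\gamma)c-Fe\big).$$

Then $U'c\in\mathcal H_{J'}$, and $J'$ obeys the required bound. The $e_j$ are independent with mean zero, so

$$\mathbb E(e,G_te)\le\gamma^2\sum_{j:\,\sigma_j>0}(1/p_j-1)\sigma_j\|c_j\|^2\le\frac{\gamma^2}{t'-t}\|c\|^2. \tag{3.4}$$

If $t=0$, then $U'c-Sc=Se$, and (3.4) finishes the proof. If $t>0$, we write

$$U'c-Sc=S(I-F)e+(U-S)\big((1-\gamma)c-Fe\big).$$

The first term has mean zero, and the second has conditional mean zero given the $\xi_j$. Thus $\mathbb E\,U'c=Sc$. By (3.1), (3.2) and (3.4),

$$\begin{aligned}\mathbb E\|U'c-Sc\|^2&\le\mathbb E\|S(I-F)e\|^2+\frac{(1-\gamma)^2\|c\|^2+\mathbb E\|Fe\|^2}{t}\\&\le\Big(\frac{(1-\gamma)^2}{t}+\frac{\gamma^2}{t'-t}\Big)\|c\|^2=\frac{\|c\|^2}{t'}.\qquad\square\end{aligned}$$

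This lemma leads to the logarithm of the condition number. The logarithm of $n$ requires a different argument, which we formulate for vectors in a finite dimensional Euclidean space $\mathcal W$.

Let $I_0,I_1,\dots,I_m$ be disjoint finite sets. A *configuration* $u$ assigns a vector $u_a\in\mathcal W$ to each index $a$ in their union. For $j\in\mathbb N_m$, let $B_j$ be the Gram matrix of the vectors $u_a$, $a\in I_j$. We define

$$q(h)=\|h\|^2-\sum_{a\notin I_0}\langle u_a,h\rangle^2,\qquad\mathcal W_J=\{h\in\mathcal W:\ \langle u_a,h\rangle=0,\ a\in I_j,\ j\in J\},$$

where $J\subseteq\mathbb N_m$. If $q$ is positive definite on $\mathcal W_J$, we set

$$r(J)=\sum_{b\in I_0}\ \max_{h\in\mathcal W_J}\{2\langle u_b,h\rangle-q(h)\}.$$

Otherwise we set $r(J)=\infty$.

**Lemma 3.2** *For every configuration and all positive weights $w_j$, $j\in\mathbb N_m$,*

$$\min_{J\subseteq\mathbb N_m}\Big\{\sum_{j\in J}w_j+r(J)\Big\}\le\sum_{j\in\mathbb N_m}w_j\varphi(B_j)+\sum_{b\in I_0}\|u_b\|^2. \tag{3.5}$$

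PROOF. Denote the left side by $\Psi(u)$ and the right side by $\Phi(u)$. If all the $B_j$ vanish, the choice $J=\emptyset$ proves (3.5). This covers $m=0$, and we proceed by induction on $m$.

*Step 1: an extremal configuration.* We claim that $r(J)$ is upper semicontinuous in $u$. Let $u^i\to u$, and suppose that $r(J)$ is finite at $u$. Every limit point of a sequence $h^i\in\mathcal W_J(u^i)$ lies in $\mathcal W_J(u)$. Applied to unit vectors, this shows that the forms $q^i$ are uniformly positive definite on $\mathcal W_J(u^i)$ for large $i$. The maximizers in the definition of $r(J)$ at $u^i$ are therefore bounded, and passing to their limit points proves the claim.

It follows that the set $\{u':\Psi(u')\ge\Psi(u)\}$ is closed. By Proposition 2.2, $\Phi$ is continuous and has bounded sublevel sets, so it attains its minimum on this set. It suffices to prove (3.5) for a minimizer. We may thus assume that

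$$\Psi(u')=\Psi(u)\quad\text{implies}\quad\Phi(u')\ge\Phi(u). \tag{3.6}$$

We may also assume that some $B_j$ is nonzero. Recombining the vectors of a block by an orthogonal matrix changes neither side of (3.5). Hence we take the vectors in each block $I_j$, $j\in\mathbb N_m$, to be mutually orthogonal. Zero vectors stay zero in all that follows, and we omit them from the matrices and sums.

Write $g_{ab}=\langle u_a,u_b\rangle$ and $\alpha_a=g_{aa}$. For each nonzero $B_j$, let $s_j$ be given by Proposition 2.2(b). For $a\in I_j$ put

$$w_a=w_j,\qquad v_a=s_j/\alpha_a,\qquad\rho_a=e^{-v_a},$$

so that $\sum_{a\in I_j}\rho_a=1$. For $a\in I_0$ put $w_a=\rho_a=1$ and $v_a=0$.

*Step 2: the first order condition.* Fix $a\notin I_0$. For real $\eta$ near zero, let $Nh=h-\eta\langle u_a,h\rangle u_a$, and define

$$u'_a=\sqrt{1-\eta}\,N^{-1/2}u_a,\qquad u'_b=N^{-1/2}u_b\quad(b\ne a).$$

The map $h\mapsto h'=N^{1/2}h$ carries $\mathcal W_J(u)$ onto $\mathcal W_J(u')$. It satisfies $q'(h')=q(h)$, and $\langle u'_b,h'\rangle=\langle u_b,h\rangle$ for $b\in I_0$. Hence $\Psi(u')=\Psi(u)$. By (2.1) and (3.6), the differentiable function

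$$\eta\mapsto\sum_jw_j\big(s_j+\operatorname{tr}\psi_{s_j}(B'_j)\big)+\sum_{b\in I_0}\|u'_b\|^2$$

has a minimum at $\eta=0$.

At $\eta=0$ the derivative of $\|u'_b\|^2$ is $g_{ab}^2$ if $b\ne a$, and $g_{aa}^2-\alpha_a$ if $b=a$. The matrices $B_j$ are diagonal, and $\psi'_{s_j}(\alpha_b)=\rho_b(1+v_b)$ for $b\in I_j$. Setting the derivative equal to zero, we obtain

$$\sum_bw_b\rho_b(1+v_b)g_{ab}^2=w_a\rho_a(1+v_a)\alpha_a,\qquad a\notin I_0. \tag{3.7}$$

*Step 3: the choice of a block.* For each $k\in\mathbb N_m$ with $B_k\ne0$, define

$$\Delta_k=\sum_{a\in I_k}\sum_bw_b\rho_b\,g_{ab}^2/\alpha_a .$$

We claim that $\Delta_k\ge w_k$ for some such $k$. If all the $s_k$ are zero, then every $v_b$ is zero, and the claim is immediate from (3.7). Otherwise it suffices to show that $\Sigma=\sum_kw_ks_k(\Delta_k-w_k)$ is nonnegative. Since $\sum_{a\in I_k}\rho_a=1$,

$$\Sigma=\sum_{a,b}w_aw_bv_a\rho_b\,g_{ab}^2-\sum_aw_a^2v_a\rho_a\alpha_a.$$

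Here $a$ may range over $I_0$ as well, because $v_a=0$ there. We multiply (3.7) by $w_av_a/(1+v_a)$ and substitute the result in the last sum. With $\chi(v)=ve^v/(1+v)$, this yields

$$\begin{aligned}\Sigma&=\sum_{a,b}w_aw_b\rho_a\rho_b\,g_{ab}^2\,\chi(v_a)(v_a-v_b)\\&=\frac12\sum_{a,b}w_aw_b\rho_a\rho_b\,g_{ab}^2\,\big(\chi(v_a)-\chi(v_b)\big)(v_a-v_b).\end{aligned}$$

The function $\chi$ is increasing on $[0,\infty)$. Hence $\Sigma\ge0$, and the claim follows.

*Step 4: the induction.* With $k$ as in Step 3, project all vectors orthogonally onto $\mathcal W_{\{k\}}$ and delete block $k$, which has become zero. This gives a configuration $\tilde u$ in $\mathcal W_{\{k\}}$ with $m-1$ blocks besides $I_0$. It satisfies $\tilde r(J)=r(J\cup\{k\})$.

The projection decreases every Gram matrix, and it decreases $\|u_b\|^2$ by $\sum_{a\in I_k}g_{ab}^2/\alpha_a$. We apply Proposition 2.2(c) to each nonzero $B_j$, including $B_k$, and obtain $\Phi(\tilde u)\le\Phi(u)-\Delta_k$. By the induction hypothesis,

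$$\Psi(u)\le w_k+\Psi(\tilde u)\le w_k+\Phi(\tilde u)\le\Phi(u).\qquad\square$$

**Theorem 3.1** *For every $\delta>0$ there is a scheme of precision $1/\delta$ such that*

$$\mathbb P(j\in J)\le(1+\ln\nu(\delta))\,\lambda_j(\delta),\qquad j\in\mathbb N_m. \tag{3.8}$$

*If $n$ is finite, there is also a scheme of precision $1/\delta$ with $\mathbb P(j\in J)\le\varphi(\Lambda_j(\delta))$, $j\in\mathbb N_m$.*

PROOF. Let $t=1/\delta$ and $\kappa=t\|G\|$. For $s\le t$ the ratio $(1+t\alpha)/(1+s\alpha)$ is nondecreasing in $\alpha\ge0$. By the spectral theorem,

$$G_s\le\omega(s)\,tG_t,\qquad\omega(s)=\frac{1+\kappa}{t(1+s\|G\|)}.$$

The integral of $\omega$ over $[0,t]$ is $(1+1/\kappa)\ln(1+\kappa)$, which is strictly less than $1+\ln(1+\kappa)$. We apply Lemma 3.1 to the scheme of precision $0$, with $\pi_j=\lambda_j(\delta)$. This proves (3.8) when $\nu(\delta)=1+\kappa$. By Proposition 2.2(a), it remains only to prove the second assertion, since $\Lambda_j(\delta)$ has rank at most $n$.

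Let $n$ be finite. The space $\mathcal W=\operatorname{Ran}S$ is then finite dimensional, and $T=SS^*$ is positive definite on it. All operators below act on $\mathcal W$. Let $R=(I+tT)^{-1}$, and let $P_J$ be the orthogonal projection onto $\mathcal H_J$. Thus $P_Jf$ is the minimal norm interpolant to $f$ at the points $x_j$, $j\in J$.

For each $j$, choose $n$ vectors $k_a\in\mathcal W$, $a\in I_j$, with $K_{x_j}K_{x_j}^*=\sum_{a\in I_j}k_a\otimes k_a$. Given a nonnegative operator $Z=\sum_{b\in I_0}z_b\otimes z_b$ on $\mathcal W$, consider the configuration

$$u_a=\sqrt t\,R^{1/2}k_a\quad(a\notin I_0),\qquad u_b=R^{1/2}z_b\quad(b\in I_0). \tag{3.9}$$

The matrix $B_j$ has the same positive eigenvalues as $tK_{x_j}^*RK_{x_j}=\Lambda_j(\delta)$. If $h=R^{-1/2}f$, then $q(h)=\|f\|^2$ and $\langle u_b,h\rangle=\langle z_b,f\rangle$ for $b\in I_0$. Also, $h\in\mathcal W_J$ exactly when $f\perp\mathcal H_J$. Hence $r(J)=\operatorname{tr}Z(I-P_J)$, and Lemma 3.2 reads

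$$\min_J\Big\{\sum_{j\in J}w_j+\operatorname{tr}Z(I-P_J)\Big\}\le\sum_jw_j\varphi(\Lambda_j(\delta))+\operatorname{tr}ZR. \tag{3.10}$$

By continuity this holds for all $w_j\ge0$.

Take the convex hull of the pairs $(1_J,I-P_J)$, where $1_J\in\mathbb R^m$ is the indicator of $J$. Add to it the cone of pairs consisting of a nonnegative vector and a nonnegative operator. The resulting set is closed and convex. A linear functional which is bounded below on it is given by some $w\ge0$ and $Z\ge0$. So, by (3.10) and the separation theorem, the set contains the pair $\big((\varphi(\Lambda_j(\delta)))_j,R\big)$. In other words, there is a random set $J$ with the required inclusion probabilities and

$$P:=\mathbb E\,P_J\ge I-R=T(T+\delta I)^{-1}. \tag{3.11}$$

Finally, let $U=P_JP^{-1}S$. Then $\mathbb E\,U=S$, and (3.11) gives $P^{-1}\le I+\delta T^{-1}$. Since $S^*T^{-1}S$ is an orthogonal projection,

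$$\mathbb E\|Uc\|^2=\langle Sc,P^{-1}Sc\rangle\le\|Sc\|^2+\delta\|c\|^2.$$

This proves (3.1). □

## 4 Regularization

We first consider the functional

$$E(f)=L(f(x_j):j\in\mathbb N_m)+\mu\|f\|^2,\qquad\mu>0. \tag{4.1}$$

We call $L:\mathcal Y^m\to\mathbb R_+$ a *smooth loss* if it is differentiable and

$$L(z+e)\le L(z)+(\nabla L(z),e)+\|e\|^2,\qquad z,e\in\mathcal Y^m. \tag{4.2}$$

The choice $e=-\nabla L(z)/2$ shows that $\|\nabla L(z)\|^2\le4L(z)$. The square loss $L(z)=\|y-z\|^2$ of regularization networks is smooth. So is, after scaling, every nonnegative function with a Lipschitz gradient, convex or not.

For $\varepsilon>0$ we set $\tau=(\sqrt{1+1/\varepsilon}-1)^2$, so that $\tau+2\sqrt\tau=1/\varepsilon$. In particular $\tau<1/\varepsilon$, and $\varepsilon\tau\to1$ as $\varepsilon\to0$.

**Theorem 4.1** *Let $\varepsilon>0$, $\kappa=\|G\|/\mu$ and*

$$\varrho=\min\{\ln n+\ln(1+\ln n),\ 2\ln(1+2\kappa)\}.$$

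*There is a random set $J$ with*

$$\mathbb P(j\in J)\le(\max\{\tau,2\}+\varrho)\,\lambda_j(\mu),\qquad j\in\mathbb N_m, \tag{4.3}$$

*such that, for every smooth loss and every local minimum $f_0$ of (4.1),*

$$\mathbb E\inf_{g\in\mathcal H_J}E(g)\le(1+\varepsilon)E(f_0). \tag{4.4}$$

PROOF. Replacing $K$ by $K/\mu$, we assume that $\mu=1$. We give $\mathcal H$ the equivalent norm $\|f\|_*^2=\|f\|^2+\sum_j\|f(x_j)\|^2$. In this norm the Gram operator of $S$ is $M=G+G^2$, and we write $M_s=M(I+sM)^{-1}$.

Let $t=\max\{\tau,2\}$. We first show that every scheme of precision $t$ for $\|\cdot\|_*$ satisfies (4.4). The gradient of $E$ vanishes at $f_0$, so $f_0=Sc$ with $c=-\frac12\nabla L(f_0(x_j):j\in\mathbb N_m)$. From (4.2) and the gradient bound which follows it,

$$E(g)\le E(f_0)+\|g-f_0\|_*^2,\qquad E(f_0)\ge(c,(I+G)c).$$

By (3.3), the left side of (4.4) is therefore at most $E(f_0)+(c,M_tc)$. For $\alpha\ge0$ we have

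$$1+t\alpha(1+\alpha)\ge\tau\alpha+(1+\tau\alpha^2)\ge(\tau+2\sqrt\tau)\alpha=\alpha/\varepsilon.$$

Hence $M_t\le\varepsilon(I+G)$, which gives (4.4).

We now bound the cost of such a scheme. With $\theta=1/(1+\alpha)$,

$$\frac{\alpha(1+\alpha)}{1+s\alpha(1+\alpha)}=\frac{\alpha}{1+\alpha}\cdot\frac1{\theta^2+s(1-\theta)}.$$

Let $\theta_0=1/(1+\kappa)$, and let $\omega(s)$ be the maximum of the last factor over $\theta\in[\theta_0,1]$. Then $\omega$ is continuous and $\|(M_s)_{jj}\|\le\lambda_j(1)\,\omega(s)$. Minimizing the quadratic in $\theta$ gives

$$\frac1{\omega(s)}\ge\begin{cases}\theta_0^2+s(1-\theta_0),&0\le s\le2\theta_0,\\ s-s^2/4,&0\le s\le2,\\ 1,&s\ge2.\end{cases}$$

In particular,

$$\int_{s_0}^t\omega(s)\,ds\le\ln\frac{4-s_0}{s_0}+t-2,\qquad0<s_0\le2. \tag{4.5}$$

We use Lemma 3.1 in two ways. First, we start from precision $0$. The integral of $\omega$ over $[0,2\theta_0]$ is at most $(1+1/\kappa)\ln(1+2\kappa)\le2+\ln(1+2\kappa)$. Together with (4.5) for $s_0=2\theta_0$, this gives the factor $t+2\ln(1+2\kappa)$.

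Second, if $n$ is finite, let $\beta=1+\ln n$ and $s_0=4/(\beta+1)$. Theorem 3.1 supplies a scheme of precision $s_0$ with

$$\mathbb P(j\in J)\le\beta s_0\,\omega(s_0)\lambda_j(1)\le(\beta+1)\lambda_j(1).$$

By (4.5), raising its precision to $t$ adds $\ln\beta+t-2$ to the factor. The total is $t+\ln n+\ln(1+\ln n)$.

We have obtained (4.4), together with (4.3) with an arbitrary $\eta>0$ added to the factor. The laws of random subsets of $\mathbb N_m$ form a compact simplex, and each inequality (4.4) is a closed condition on the law. We may therefore let $\eta\to0$. □

Since $\varrho\le2\ln(2\nu(\mu))$, the expected number of centers is at most

$$\big(2+1/\varepsilon+2\ln(2\nu(\mu))\big)\,d(\mu).$$

We turn to the general functional of [17], namely

$$E(f)=V\big((f(x_j):j\in\mathbb N_m),\|f\|^2\big), \tag{4.6}$$

where $V:\mathcal Y^m\times\mathbb R_+\to\mathbb R$ is strictly increasing in its last argument. Given $f_0$, write $z_0=S^*f_0$ and $r_0=\|f_0\|^2$. We say that $V$ is *regular at $f_0$*, with constants $C\ge0$ and $\mu>0$, if

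$$V(z,r)\le V(z_0,r_0)+C\|z-z_0\|-\mu(r_0-r) \tag{4.7}$$

for all $(z,r)$ near $(z_0,r_0)$ with $r\le r_0$. This holds for (4.1) whenever $L$ is locally Lipschitz.

**Theorem 4.2** *For every kernel and every $\delta>0$ there is a random set $J$ satisfying (3.8), and hence*

$$\mathbb E|J|\le(1+\ln\nu(\delta))\,d(\delta),$$

*such that every local minimum $f_0$ of every functional (4.6) has the following properties.*

(a) *It lies in the closure of $\operatorname{Ran}S$, and*

$$\mathbb E\operatorname{dist}(f_0,\mathcal H_J)^2\le\inf_{c\in\mathcal Y^m}\{\|f_0-Sc\|^2+\delta\|c\|^2\}.$$

(b) *If $n$ is finite, or if $V$ is regular at $f_0$, then $f_0=Sc$ for some $c\in\mathcal Y^m$. In the regular case we may take $\|c\|\le C/(2\mu)$.*

(c) *Whenever $f_0=Sc$, there are random coefficients $b_j\in\mathcal Y$ such that*

$$f_0=\mathbb E\sum_{j\in J}K_{x_j}b_j,\qquad\mathbb E\Big\|f_0-\sum_{j\in J}K_{x_j}b_j\Big\|^2\le\delta\|c\|^2.$$

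PROOF. Let $(J,U)$ be the scheme in (3.8). Part (c) follows by expanding $Uc\in\mathcal H_J$. The inequality in (a) follows from

$$\mathbb E\|f_0-Uc\|^2=\|f_0-Sc\|^2+\mathbb E\|Uc-Sc\|^2.$$

The first assertion in (a) is the classical argument. Let $h$ be the component of $f_0$ orthogonal to $\operatorname{Ran}S$. It vanishes at all the $x_j$. If $h\ne0$, then $E(f_0-sh)<E(f_0)$ for $0<s<1$, contrary to local minimality.

If $n$ is finite, $\operatorname{Ran}S$ is closed, so (b) follows from (a). Suppose instead that (4.7) holds, and let $h$ satisfy $\langle f_0,h\rangle>0$. Comparing $f_0$ with $f_0-sh$ as $s\downarrow0$ gives $2\mu\langle f_0,h\rangle\le C\|S^*h\|$. Hence $S^*h\mapsto\langle f_0,h\rangle$ is a well defined linear functional on $\operatorname{Ran}S^*$, of norm at most $C/(2\mu)$. By the Riesz lemma it equals $(c,S^*h)$ for some $c$ with $\|c\|\le C/(2\mu)$. This means that $f_0=Sc$. □

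Part (c) has a deterministic consequence. Let $N$ be the bound on $\mathbb E|J|$, let $g=Uc$, and suppose that $c\ne0$. The mean of $|J|/N+\|g-f_0\|^2/(\delta\|c\|^2)$ is at most two. So there is a single expansion $g$ with at most $2N$ centers and $\|g-f_0\|^2\le2\delta\|c\|^2$.

The closure in (a) is absent from [17, Theorem 4.2], but it cannot be omitted in general. To see this, let $\mathcal X=\{x\}$ and $\mathcal Y=\ell^2$, and let $B=K(x,x)$ be compact and injective. The values $f(x)$, $f\in\mathcal H$, fill $\operatorname{Ran}B^{1/2}$. Choose $f_0$ with $f_0(x)\notin\operatorname{Ran}B$. Let $V(z,r)=r$ if $z=f_0(x)$, and $V(z,r)=r+1+\|f_0\|^2$ otherwise. Then $f_0$ is the unique minimizer of (4.6), and it is not of the form $K_xc$.

**Example 4.1:** Suppose that $\|K(x,x)\|\le1$ on $\mathcal X$, and let

$$E(f)=\frac1m\sum_{j\in\mathbb N_m}Q(y_j,f(x_j))+\mu\|f\|^2,$$

where $Q$ is 1-Lipschitz in its second argument. This covers the support vector regression loss of [17, Example 4.2], as well as nonconvex losses. Here $C=m^{-1/2}$. Given $\eta>0$, we take $\delta=4m\mu^2\eta^2$. Then every local minimum $f_0$ is the mean of expansions $g\in\mathcal H_J$ with

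$$\mathbb E\sup_{x\in\mathcal X}\|g(x)-f_0(x)\|^2\le\eta^2.$$

Since $\|G\|\le m$, we have $\nu(\delta)\le1+(2\mu\eta)^{-2}$, whatever the number of examples and the dimension of $\mathcal Y$.

In Theorem 4.1 the law of $J$ does not depend on the loss, but a particular realization may be poor for a particular loss. When $n$ is finite, one set serves all losses at a higher price.

**Theorem 4.3** *If $n$ is finite and $\varepsilon>0$, there is a set $J$ with*

$$|J|\le(1+1/\varepsilon)(1+\ln n)\,d(\mu)$$

*such that the functional (4.1) satisfies $E(P_Jf)\le(1+\varepsilon)E(f)$ for every smooth loss and every $f\in\mathcal H$. Here $P_J$ is the orthogonal projection of $\mathcal H$ onto $\mathcal H_J$.*

PROOF. We take the configuration (3.9) with $t=1/\mu$ and $I_0=\emptyset$, and multiply all its vectors by $\sqrt{1+1/\varepsilon}$. Then

$$q(R^{-1/2}f)=\|f\|^2-\frac{\|S^*f\|^2}{\varepsilon\mu},\qquad f\in\operatorname{Ran}S.$$

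Lemma 3.2 with unit weights, and Proposition 2.2(a), give a set $J$ of the stated size with $r(J)<\infty$. Thus $\|S^*h\|^2\le\varepsilon\mu\|h\|^2$ for all $h\in\operatorname{Ran}S$ orthogonal to $\mathcal H_J$. The same holds for all $h\perp\mathcal H_J$, since $S^*$ vanishes on the orthogonal complement of $\operatorname{Ran}S$.

By (4.2) and the gradient bound,

$$L(z+e)\le\big(\sqrt{L(z)}+\|e\|\big)^2\le(1+\varepsilon)L(z)+(1+1/\varepsilon)\|e\|^2.$$

With $h=f-P_Jf$ we conclude that

$$E(P_Jf)\le(1+\varepsilon)L(S^*f)+(1+\varepsilon)\mu\|h\|^2+\mu\|P_Jf\|^2\le(1+\varepsilon)E(f).\qquad\square$$

## 5 Extremal kernels

We now show that the factors in Section 4 are necessary already for the square loss. Throughout this section $\mu=\delta=1$ and $d=d(1)$. For outputs $y\in\mathcal Y^m$, the functional is $E(f)=\|y-S^*f\|^2+\|f\|^2$. Its minimizer is $f_0=Sc$ with $c=(G+I)^{-1}y$, and $E(f_0)=(y,c)$. We begin with a standard random construction, compare [2].

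**Lemma 5.1** *Let $\ell\ge2$ be an integer and $p=\lceil\ell^3e^{\ell+1}\rceil$. A set of $\ell^3$ points has $p$ partitions, each into $\ell$ cells of $\ell^2$ points, such that every subset of at most $\ell(\ell-1)$ points misses a cell of some partition.*

PROOF. Choose the partitions independently and uniformly, with labelled cells. A fixed set of $\ell(\ell-1)$ points misses the first cell of a given partition with probability

$$\prod_{i=0}^{\ell^2-1}\Big(1-\frac{\ell(\ell-1)}{\ell^3-i}\Big)\ge(1-1/\ell)^{\ell^2}\ge e^{-\ell-1}.$$

It therefore meets all cells with probability at most $\exp(-pe^{-\ell-1})\le e^{-\ell^3}$. There are fewer than $2^{\ell^3}$ such sets, so with positive probability none of them meets all cells. □

**Theorem 5.1** *Let $\nu_0$ be sufficiently large and put $A=\ln\nu_0-5\ln\ln\nu_0-5$.*

(a) *There are kernels and data with $n\le\nu_0$, $1+\|G\|\le\nu_0$ and $d$ arbitrarily large, such that $\mathbb E|J|\ge Ad$ for every random set $J$ which satisfies either*

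$$\mathbb E\operatorname{dist}(f_0,\mathcal H_J)^2\le\|c\|^2\qquad\text{or}\qquad\mathbb E\inf_{\mathcal H_J}E\le2E(f_0).$$

(b) *For every $\varepsilon>0$ there are kernels and inputs with $n\le\nu_0$, $\|G\|\le2\varepsilon$ and $d$ arbitrarily large, such that $|J|\ge(1+1/\varepsilon)Ad$ for every set $J$ which satisfies $\inf_{\mathcal H_J}E\le(1+\varepsilon)E(f_0)$ for all outputs.*

(c) *For every $\varepsilon>0$ and $\tau'<\tau$ there are a scalar kernel and data, with $\|G\|=\tau^{-1/2}$, such that $\mathbb E|J|\ge\tau'd$ for every random set $J$ which satisfies (4.4).*

*In (a) and (c) the law of $J$ may depend on the outputs.*

PROOF. Let $\ell=\lfloor A\rfloor+3$, and let $p$ be as in Lemma 5.1. Then $\ell\le\ln\nu_0-5\ln\ln\nu_0-2$. Hence

$$\ell-2\ge A,\qquad1+2p\ell^2\le\ell^5e^{\ell+2}\le\nu_0.$$

Let $\mathcal X$ consist of $r$ disjoint copies of the set in the lemma, each with its own cells. We take all points of $\mathcal X$ as inputs, and $\mathcal Y=\mathbb R^p$. For $\gamma>0$, let $K(x,x')$ be the diagonal matrix whose $i$-th entry is $\gamma/\ell^2$ if $x$ and $x'$ lie in one cell of the $i$-th partition, and zero otherwise.

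Then $G$ is $\gamma$ times an orthogonal projection whose diagonal blocks are $\ell^{-2}I$. Consequently

$$d=\frac{\gamma}{1+\gamma}\,r\ell,\qquad\|S^*f\|^2=\gamma\|f\|^2,\quad f\in\mathcal H.$$

If $J$ misses a cell of the $i$-th partition, the $i$-th component of every $g\in\mathcal H_J$ vanishes on that cell.

For (a), let $\gamma=2p\ell^2$, and let all entries of $y$ equal one. Then $\|y\|^2=rp\ell^3$, $c=y/(1+\gamma)$ and $S^*f_0=\gamma c$. Let $\beta(J)$ be the number of copies in which $J$ has at most $\ell(\ell-1)$ points. The set $J$ misses at least $\beta(J)$ cells. So, for $g\in\mathcal H_J$,

$$\|g-f_0\|^2\ge\frac{\gamma\ell^2\beta(J)}{(1+\gamma)^2},\qquad E(g)\ge\ell^2\beta(J).$$

Either hypothesis in (a) therefore implies $\mathbb E\beta(J)\le2rp\ell/\gamma=r/\ell$. Hence

$$\mathbb E|J|\ge\ell(\ell-1)(r-r/\ell)=r(\ell-1)^2\ge(\ell-2)\,d.$$

For (b), let $\gamma>\varepsilon$. Suppose that $J$ misses a cell of the $i$-th partition, and let $y$ be the indicator of this cell in the $i$-th component. Then

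$$\inf_{\mathcal H_J}E\ge\|y\|^2=(1+\gamma)E(f_0)>(1+\varepsilon)E(f_0).$$

A set $J$ as in (b) must thus meet all cells, and so $|J|>r\ell(\ell-1)$. Since $(1+1/\varepsilon)d\to r\ell$ as $\gamma\downarrow\varepsilon$, part (b) follows.

For (c), let $\gamma=\tau^{-1/2}$, $D>0$ and $a=D/m<\gamma$. We take $y=(1,\dots,1)\in\mathbb R^m$ and the kernel on $m$ points with Gram matrix

$$G=aI+\frac{\gamma-a}{m}\,yy^*.$$

It has eigenvalue $\gamma$ on $y$ and eigenvalue $a$ on the orthogonal complement of $y$. Thus $d\le1+D$ and $E(f_0)=m/(1+\gamma)$. By symmetry and convexity, the best coefficients supported on $J$ are constant on $J$. If $|J|=N$, minimizing over this constant gives

$$\frac1m\inf_{\mathcal H_J}E=1-\frac{\gamma^2N}{\gamma(1+\gamma)N+a(1+a)(m-N)}.$$

The right side is convex in $N\in[0,m]$. By Jensen's inequality and (4.4), its value at $N=\mathbb E|J|$ is at most $(1+\varepsilon)/(1+\gamma)$. Rearranging, we obtain

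$$N\ge\frac{\gamma-\varepsilon}{\varepsilon\gamma(1+\gamma)}\,a(1+a)(m-N)=\tau a(1+a)(m-N).$$

Hence $N\ge\tau D/(1+\tau D/m)$. It remains to take first $D$ and then $m$ large. □

Part (a) shows that the factor $1+\ln\nu$ in Theorem 4.2 is optimal up to an additive term $O(\ln\ln\nu)$, even if we do not require the expansions to have mean $f_0$. Part (b) shows the same for the factor $1+\ln n$ in Theorem 4.3, for every $\varepsilon$. It also shows that $n$ cannot be replaced by $\nu$ in that theorem.

By (a) and (c), the best factor in Theorem 4.1 is of order $1/\varepsilon+\ln\nu$ for $\varepsilon\le1$ and $\nu\ge4$. For $n=1$ and $\tau\ge2$ the best factor is exactly $\tau$.

## 6 Practical considerations

### 6.1 Finding the centers

The schemes built from Lemma 3.1 alone, which give the bounds in terms of the condition number, are explicit. They keep the examples independently, with probabilities computed from diagonal blocks of resolvents. Once $J$ is drawn, the best regularization network in $\mathcal H_J$ for $\mathcal Y=\mathbb R^n$ is found from the linear system

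$$\sum_{\ell\in J}(G^2+\mu G)_{j\ell}\,b_\ell=(Gy)_j,\qquad j\in J,$$

which has $n|J|$ unknowns in place of $nm$.

The bounds in terms of $\ln n$ rely on compactness and separation, and we claim no efficient algorithm for them. We have also not determined whether the coefficient $2$ of $\ln(1+2\kappa)$ in Theorem 4.1 can be lowered. By Theorem 5.1(a) it cannot be less than $1$.

### 6.2 Previous works on sparse representations

Restricting the expansion to some of the inputs is known as the Nyström method. Independent sampling by ridge leverage scores uses a number of centers equal to the effective dimension times a logarithmic factor [1, 18, 21], and a vector-valued analysis appears in [20]. For scalar kernels, selections without logarithmic oversampling come from the barrier method of Batson, Spielman and Srivastava [5] and from interlacing polynomials. See Chkifa, Dolbeault, Krieg and Ullrich [9] and Cai, Xu and Xu [6].

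The result closest to Theorems 3.1 and 4.2 is the formula for the expected projection under determinantal sampling [11, 14]. For a scalar kernel it gives (3.11) with equality and $\mathbb P(j\in J)=\lambda_j(\delta)$. The scalar case of our upper bounds in Theorems 4.1 and 4.2 can be derived from it. Applied to the $nm$ scalar coordinates of a vector-valued problem, it gives the bound $\mathbb P(j\in J)\le\operatorname{tr}\Lambda_j(\delta)$. Our bound $\varphi(\Lambda_j(\delta))$ is never larger. It is smaller by the factor $n/(1+\ln n)$ when $\Lambda_j(\delta)$ is a multiple of the identity.

Logarithmic dependence on the rank appears in the higher rank Kadison–Singer theorem of Kathuria [15]. It states that nonnegative matrices of rank at most $n$ and norm at most $\eta$, with sum $I$, have a signed sum of norm at most $10^4\sqrt{\eta\ln(2n)}$. Repeated signing is an established route to sampling theorems. For this reason we claim as new in Theorem 4.3 the sharp constant, not the appearance of the logarithm. On the other hand, Theorem 5.1(b) shows that no selection of a single set for all outputs can reach the bound of Theorem 4.1, or any multiple of $d$ which is independent of $n$.

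Several ideas in our proofs have earlier sources. The case $t=0$ of Lemma 3.1 is Maurey's sampling argument [19]. The gradual increase of precision is akin to the analysis of randomly pivoted Cholesky factorization [8, 13]. For the diagonal kernels of Section 5, selecting centers is a set covering problem, and the factor $1+\ln n$ is that of Lovász [16] and Chvátal [10]. The function (2.1) is modelled on the cost of a random cover which is afterwards repaired, as in [2]. The use of a potential along a deformation of the quadratic form in Lemma 3.2 is in the spirit of [5]. The passage from a weighted bound to a distribution in Theorem 3.1 follows Carr and Vempala [7].

## References

[1] A. El Alaoui and M.W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *Advances in Neural Information Processing Systems*, 28, 2015.

[2] N. Alon. Transversal numbers of uniform hypergraphs. *Graphs and Combinatorics*, 6:1–4, 1990.

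[3] A. Argyriou and F. Dinuzzo. A unifying view of representer theorems. *Proc. 31st International Conference on Machine Learning*, pp. 748–756, 2014.

[4] A. Argyriou, C.A. Micchelli, and M. Pontil. When is there a representer theorem? Vector versus matrix regularizers. *Journal of Machine Learning Research*, 10:2507–2529, 2009.

[5] J. Batson, D.A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41:1704–1721, 2012.

[6] J.-F. Cai, Z. Xu, and Z. Xu. Interlacing polynomial method for the column subset selection problem. arXiv:2303.07984, 2023.

[7] R. Carr and S. Vempala. Randomized metarounding. *Random Structures and Algorithms*, 20:343–352, 2002.

[8] Y. Chen, E.N. Epperly, J.A. Tropp, and R.J. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. *Communications on Pure and Applied Mathematics*, 78, 2025.

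[9] A. Chkifa, M. Dolbeault, D. Krieg, and M. Ullrich. Constructive discretization and approximation in reproducing kernel Hilbert spaces. arXiv:2602.18719, 2026.

[10] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4:233–235, 1979.

[11] M. Dereziński, R. Khanna, and M.W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *Advances in Neural Information Processing Systems*, 33, 2020.

[12] F. Dinuzzo and B. Schölkopf. The representer theorem for Hilbert spaces: a necessary and sufficient condition. *Advances in Neural Information Processing Systems*, 25, 2012.

[13] E.N.W. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633, 2026.

[14] M. Fanuel, J. Schreurs, and J.A.K. Suykens. Diversity sampling is an implicit regularization for kernel methods. *SIAM Journal on Mathematics of Data Science*, 3:280–297, 2021.

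[15] T. Kathuria. A walk from free probability to matrix discrepancy III: higher rank Kadison–Singer and spectrally thin trees. arXiv:2609.21279, 2026.

[16] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13:383–390, 1975.

[17] C.A. Micchelli and M. Pontil. On learning vector-valued functions. Research Note RN/03/08, Department of Computer Science, University College London, 2003.

[18] C. Musco and C. Musco. Recursive sampling for the Nyström method. *Advances in Neural Information Processing Systems*, 30, 2017.

[19] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique, 1981.

[20] A. Rastogi and S. Sampath. Manifold regularization based on Nyström type subsampling. arXiv:1710.04872, 2017.

[21] A. Rudi, R. Camoriano, and L. Rosasco. Less is more: Nyström computational regularization. *Advances in Neural Information Processing Systems*, 28, 2015.

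[22] B. Schölkopf, R. Herbrich, and A.J. Smola. A generalized representer theorem. *Proc. Annual Conference on Computational Learning Theory*, pp. 416–426, 2001.

[23] Y.-L. Yu, H. Cheng, D. Schuurmans, and C. Szepesvári. Characterizing the representer theorem. *Proc. 30th International Conference on Machine Learning*, 2013.
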